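# Near-minimax weighting methods for individualized treatment regimes

Claude

*Autonomous unpublished manuscript*

## Summary

A treatment rule is often learned by maximizing a weighted sum of observed outcomes over a class of rules, such as decision trees. For continuous treatments, the weights are usually justified by a bias–variance calculation for one rule under a positivity assumption. We give a version of this calculation for an arbitrary class of rules, together with a lower bound for all methods. For bounded outcomes, any known design and any symmetric convex outcome model, suitable weights attain the minimax uniform error, and the minimax regret, within a factor of order $\log n$, where $n$ is the sample size. Treatments may be discrete or continuous, and positivity is not required. A counterexample shows that the order of the factor in our bounds is best possible. For decision trees with continuous treatments we also find the minimax rate up to constants, in designs where positivity may fail at every dose.

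**Some key words:** Continuous treatment; Decision tree; Linear estimator; Minimax regret; Positivity; Treatment regime.

## 1. Introduction

With a continuous treatment, no patient in a study need have received the dose that a given rule recommends. Laber & Zhao (2015) addressed this by combining inverse probability weighting with a kernel of bandwidth $h$. Their Lemma 2 gives bias $O(h^2)$ and variance $O\{1/(nh)\}$ for a fixed rule, provided that the treatment density is bounded away from zero and the mean outcome is smooth in the dose. Kallus & Zhou (2018) bounded the regret of the rule that maximizes such an estimator. Ai et al. (2024) obtained sharper bounds for Vapnik–Chervonenkis classes and sieves, allowing higher smoothness. These are upper bounds for particular weights, and they require positivity.

For a single rule there is a general optimality theory. An affine estimator of a linear functional on a convex model is minimax up to a constant (Donoho, 1994; Juditsky & Nemirovski, 2009). Related ideas give optimized weights for treatment effects and policy values (Kallus, 2018; Armstrong & Kolesár, 2021), and optimal estimators without overlap in reproducing kernel models (Mou et al., 2023). Applying the single-rule theory to each member of a class $\Pi$, with a union bound, guarantees optimality only within a factor of order $(\log|\Pi|)^{1/2}$, which can be a power of $n$. Juditsky & Nemirovski (2020) obtained logarithmic factors in Gaussian problems when both the model and the loss are described by suitable quadratic matrix inequalities. A recent preprint on offline bandits (arXiv:2612.44285) characterizes minimax regret through a decision-entropy modulus, with a doubly logarithmic gap.

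We ask how much can be lost by using weighting estimators when neither the class of rules nor the design has special structure. Theorem 1 bounds the loss by a factor of order $\log\min(n,\log|\Pi|)$, for every symmetric convex outcome model. Theorem 2 expresses the attainable error through a modulus of continuity, and Theorem 3 shows that a loss of order $\log n$ does occur. Section 3 returns to unknown covariate distributions and to decision trees. Proofs are in the Appendix.

## 2. Weighting estimators for a class of treatment rules

### 2·1. Evaluation and learning

The data are independent triples $(X_i,A_i,Y_i)$ $(i=1,\ldots,n)$ of covariates, treatment and outcome. Write $W_i=(X_i,A_i)$. Let $\Pi$ be a nonempty countable class of measurable treatment rules, and let $\nu$ be a specified covariate distribution. Our conditions are as follows.

**Assumption 1 (Design)**—The distribution $\mu_i$ of $W_i$ is known.

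**Assumption 2 (Outcome model)**—We have $|Y_i|\le1$ and $E(Y_i\mid W_i)=Q(W_i)$ for some $Q\in\mathcal Q$. Here $\mathcal Q$ is a known convex set of measurable functions bounded by one, and $\mathcal Q=-\mathcal Q$.

The $\mu_i$ may differ and may be degenerate. In a randomized study one can condition on the covariates, and then only the treatment density $p(a\mid x)$ must be known. In an observational study one can condition on the treatments as well, and then Assumption 1 is automatic. Assumption 2 covers, for example, Hölder, Sobolev, bounded-variation and reproducing kernel balls, in the dose alone or in all variables.

Under consistency and strong ignorability we may take $Q(x,a)$ to be the conditional mean of the potential outcome under treatment $a$. The marginal mean outcome of $\pi$ is then
$$V_Q(\pi)=\int Q\{x,\pi(x)\}\,d\nu(x).$$
Define the minimax uniform error and the minimax regret by
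$$R=\inf_{\hat V}\sup E\sup_{\pi\in\Pi}|\hat V(\pi)-V_Q(\pi)|,\qquad 
R^\circ=\inf_{\hat\pi}\sup E\Big\{\sup_{\pi\in\Pi}V_Q(\pi)-V_Q(\hat\pi)\Big\}.$$
The infima are over all estimators $\hat V$ and all data-dependent rules $\hat\pi\in\Pi$. The unlabelled suprema are over outcome distributions satisfying Assumption 2, with the design held fixed.

### 2·2. A bias–variance bound for a whole class

A weighting estimator has the form
$$\hat V_w(\pi)=\sum_{i=1}^n w_{\pi,i}(W_i)Y_i,\qquad w_{\pi,i}\in L^2(\mu_i).$$
Apart from a baseline adjustment and a transformation of the dose scale, the estimator of Laber & Zhao (2015) takes $w_{\pi,i}(x,a)=\kappa[\{a-\pi(x)\}/h]/\{nh\,p(a\mid x)\}$ for a kernel $\kappa$.

Let $\epsilon_1,\ldots,\epsilon_n$ be independent uniform signs, independent of the data. For $v=(v_1,\ldots,v_n)$, put
$$\langle v,Q\rangle=\sum_i\int v_iQ\,d\mu_i,\qquad \|Q\|^2=\sum_i\int Q^2\,d\mu_i,\qquad Z(v)=\sum_i\epsilon_iv_i(W_i).$$
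A single function $f$ is identified with $(f,\ldots,f)$. The counterparts of bias and standard deviation for the class are
$$B(w)=\sup_{\pi\in\Pi}\sup_{Q\in\mathcal Q}|V_Q(\pi)-\langle w_\pi,Q\rangle|,\qquad S(w)=E\sup_{\pi\in\Pi}|Z(w_\pi)|.$$
We replace bandwidth selection by the convex problem
$$K=\inf_w\{B(w)+S(w)\}.\tag{1}$$
The weights of different rules are chosen jointly in (1), because $S(w)$ depends on how their errors are correlated. Only contrasts matter for learning, so we fix any $\pi_0\in\Pi$ and define $K^\circ$ as in (1), with $V_Q(\pi)-V_Q(\pi_0)$ in place of $V_Q(\pi)$. Finally, let
$$d=\min\{n,\,3\log(2|\Pi|)\},\qquad \Lambda=1+\log d\le 1+\log n .$$

**Theorem 1**—*Under Assumptions 1 and 2, the worst-case expected uniform error of $\hat V_w$ lies between $\{B(w)+S(w)\}/2$ and $B(w)+2S(w)$. Moreover,*
$$\frac{K}{176\Lambda}\le R\le 2K,\qquad \frac{K^\circ}{176\Lambda}\le R^\circ\le 4K^\circ .$$
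*The upper bounds are achieved, to any accuracy, by a weighting estimator and by a rule that approximately maximizes a weighting estimator, respectively.*

For one rule $\Lambda$ is a constant, in agreement with the classical theory. For a large finite class it is at most of order $\log\log|\Pi|$. The theorem also shows that learning is never much easier than uniform evaluation. If any method has worst-case regret $r$, then weighting estimates all contrasts simultaneously with error $O(r\Lambda)$.

### 2·3. A modulus of continuity

It is possible to bound $K$ without constructing weights. For $r\ge1$, let $\omega(r)$ be the infimum of those $\delta$ for which $\{Q\in\mathcal Q:\|Q\|\le r\}$ can be partitioned into at most $\exp(r^2/10)$ sets, with $\sup_\pi|V_Q(\pi)-V_{Q'}(\pi)|\le\delta$ whenever $Q$ and $Q'$ lie in the same set. At $r=1$ only one set is allowed, and $\omega(1)$ is a modulus of continuity of the kind used by Donoho (1994).

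**Theorem 2**—*Under Assumptions 1 and 2, for an absolute constant $c>0$,*
$$c\sup_{r\ge1}\omega(r)\le R\le 2K\le 32\sum_{l=0}^{\lceil\log_2d\rceil}\omega(2^{l/2}).$$

The first inequality is the usual application of Fano's lemma; the new part is the last. Weighting is minimax up to a constant whenever the sum has the order of its largest term.

### 2·4. The logarithm is necessary

**Theorem 3**—*There is an absolute constant $C$ such that, for every sufficiently large $n$, some problem satisfying Assumptions 1 and 2, with a fixed design and finitely many treatments, has*
$$\min(K,K^\circ)\ge 5/16,\qquad \max(R,R^\circ)\le C/\log n .$$

Thus the largest possible ratio of the uniform error of the best weighting estimator to the minimax uniform error has exact order $\log n$. Adding a term that depends only on $\pi$ and the design, such as a fixed baseline adjustment, does not help. Indeed, by the triangle inequality the average of the adjusted errors under $Y$ and $-Y$ is at least the unadjusted error.

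## 3. Applications

### 3·1. Unknown covariate distribution

Suppose now that the observations are independent and identically distributed, that $p(a\mid x)$ is known, and that $\nu$ is the unknown and unrestricted distribution of $X$. Let $\bar R$ and $\bar R^\circ$ be the minimax uniform error and regret when the worst case is also taken over $\nu$. In this subsection the covariate space is countable, which avoids questions of measurable selection.

Given covariate values $x_1,\ldots,x_n$, consider (1) with $X_i=x_i$, $A_i\sim p(\cdot\mid x_i)$, and the empirical distribution of the $x_i$ as target. Let $\bar K$ and $\bar K^\circ$ be the suprema of $K$ and $K^\circ$ over $x_1,\ldots,x_n$.

**Corollary 1**—*Suppose that Assumption 2 holds and that $\mathcal Q$ is closed under multiplication by functions of $x$ bounded by one. Then*
$$\bar K/(176\Lambda)\le\bar R\le4\bar K,\qquad \bar K^\circ/(176\Lambda)\le\bar R^\circ\le8\bar K^\circ .$$
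*The upper bounds are achieved, to any accuracy, by solving (1) at the observed covariates.*

The closure condition holds when, as in Laber & Zhao (2015), smoothness is imposed only in the dose.

### 3·2. Decision trees with continuous treatments

Let the observations be independent and identically distributed, with $X\sim\nu$ uniform on $[0,1]^p$ and $A\in[0,1]$. Suppose that, for some $\gamma\ge0$ and $C_0\geq1$,
$$C_0^{-1}|a-x_1|^\gamma\le p(a\mid x)\le C_0|a-x_1|^\gamma .$$
Positivity holds if $\gamma=0$ and otherwise fails at every dose.

Fix $\beta>0$. Let $\mathcal Q$ consist of the measurable $Q$ such that, for every $x$, the derivatives of $Q(x,\cdot)$ of orders $0,\ldots,\lceil\beta\rceil-1$ are bounded by one, and the last is Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant one. Let $\Pi$ consist of the axis-aligned decision trees with at most $k$ leaves and rational cut-points and doses. Put
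$$y=\frac{k^{2\beta+2+\gamma}\log(pn)}{n},\qquad 
\alpha=\min\Big(\frac{\beta}{2\beta+1},\frac{\beta+1}{2\beta+2+\gamma}\Big),\qquad \rho=k^{-\beta}y^\alpha .$$

**Proposition 1**—*Suppose that $k,p\ge2$, $\gamma\ne1+1/\beta$ and $y\le n^{-\delta}$ for some $\delta>0$. For $n\ge n_0$, each of $K$, $K^\circ$, $R$ and $R^\circ$ lies between $c\rho$ and $C\rho$, where $n_0$ and the positive constants $c,C$ depend only on $\beta,\gamma,\delta$ and $C_0$.*

For $\beta=2$ and $\gamma=0$, the setting of Laber & Zhao (2015), the rate is $\{k\log(pn)/n\}^{2/5}$. For $\gamma\ge1$ their estimator can have infinite variance even for a constant rule. Nevertheless, the exponent $2/5$ in $n$ remains attainable for all $\gamma<3/2$.

## 4. Discussion

Weighting is nearly optimal for evaluating and learning treatment rules, provided that the weights are chosen for the class as a whole. The results are finite-sample statements about each design separately, and lack of overlap enters only through the value of (1).

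There are three limitations. Outcomes are assumed bounded. The outcome model must be known and symmetric, so adaptation to unknown smoothness and constraints such as concavity are not covered. Finally, (1) is convex but can be very large, and we make no claim about computing time.

## Appendix

### A·1. Preliminaries

We use the inequalities of Hoeffding, Bernstein, Pinsker and Fano, and the following results.

(a) Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3, Theorems 4.4 and 4.12). For independent integrable processes $\xi_i$,
$$E\sup_t\Big|\sum_i\{\xi_i(t)-E\xi_i(t)\}\Big|\le2E\sup_t\Big|\sum_i\epsilon_i\xi_i(t)\Big|.$$
For $T\subset\mathbb R^n$, the quantity $E\sup_{t\in T}|\sum_i\epsilon_it_i|$ does not increase if each $t_i$ is multiplied by a fixed number in $[-1,1]$. It at most doubles if $t_i$ is replaced by $\phi(t_i)$, where $\phi$ is 1-Lipschitz and $\phi(0)=0$.

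(b) The Donsker–Varadhan inequality: $E_Pf\le\mathrm{KL}(P,P')+\log E_{P'}e^f$, where KL is the Kullback–Leibler divergence.

(c) The minimax theorem (Sion, 1958). If a function on a product of two convex sets, one of them compact, is affine and continuous in each argument, then the infimum over one set and the supremum over the other commute.

A random element of $\mathcal Q$ will always be a random convex combination of finitely many fixed members. Let $P_Q$ be the distribution of the data $\mathcal D$ when $Y_i\in\{-1,1\}$ has conditional mean $Q(W_i)$. Bounding each divergence by the chi-squared divergence gives
$$\mathrm{KL}(P_Q,P_0)\le\|Q\|^2.\tag{2}$$
Hence, if $Q$ is random and $\mathcal D\sim P_{\eta Q}$ with $0<\eta\le1$, the mutual information satisfies $I(Q;\mathcal D)\le\eta^2E\|Q\|^2$.

Call a random element $Q$ *diffuse* if
$$\log E\exp\langle f,Q\rangle\le\tfrac35\|f\|^2+\tfrac1{100}\qquad\text{for all measurable }f\text{ with }|f|\le1 .$$

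**Lemma 1**—*For every $t<K/8$ there is a finitely supported diffuse $Q$ with $E\|Q\|^2\le d$ and $E\sup_\pi|V_Q(\pi)|>t$. The same holds for $K^\circ$, with $V_Q(\pi)-V_Q(\pi_0)$ in place of $V_Q(\pi)$.*

*Proof.* We use only that the functionals are linear in $Q$ and bounded on $\mathcal Q$, so it suffices to treat $K$. For a finite $F\subset\Pi$, let $B_F$, $S_F$ and $K_F$ be the quantities in (1) with $F$ in place of $\Pi$.

We first show that $K\le4\sup_FK_F$. Take $b>\sup_FK_F$, a finite $F$, and weights with $B_F+S_F\le b$. Fix $\pi\in F$ and put $\xi_i=|w_{\pi,i}(W_i)|$. Then $E\max_i\xi_i\le E|Z(w_\pi)|\le S_F$. For $u\ge2b$ we thus have $\mathrm{pr}(\max_i\xi_i>u)\le1/2$, and independence gives
$$\sum_i\mathrm{pr}(\xi_i>u)\le-\log\{1-\mathrm{pr}(\max_i\xi_i>u)\}\le2\,\mathrm{pr}(\max_i\xi_i>u).$$
Integration yields $\sum_iE(\xi_i-2b)_+\le2S_F$. Clipping all weights to $[-2b,2b]$ therefore adds at most $2S_F$ to the bias, and by (a) at most doubles $S_F$.

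It follows that the sets $\{w:|w_{\pi,i}|\le2b\text{ for all }\pi,i;\ B_F(w)+S_F(w)\le4b\}$ are nonempty. They decrease with $F$. They are compact in the product of the weak $L^2$ topologies, since $B_F+S_F$ is convex and norm-continuous. By monotone convergence, a point in their intersection has $B(w)+S(w)\le4b$, as claimed.

Now fix a finite $F$ with $K_F/2>t$, taking $F=\Pi$ if $\Pi$ is finite. For $s=(\pi,\sigma)\in\mathcal S=F\times\{-1,1\}$, put $T_s(Q)=\sigma V_Q(\pi)$. Let $\mathcal C$ be the closure of $\{((T_s(Q))_s,Q):Q\in\mathcal Q\}$ in $\mathbb R^{\mathcal S}\times L^2(\sum_i\mu_i)$, and denote the components of a point $\theta$ by $T_s(\theta)$ and $Q_\theta$. For arbitrary weights $v=(v_s)_{s\in\mathcal S}$, define
$$b_s=\sup_{\theta\in\mathcal C}\{T_s(\theta)-\langle v_s,Q_\theta\rangle\}\ge0,\qquad \Gamma(v)=E\max_s\{b_s+Z(v_s)\}.$$
Put $w_\pi=(v_{\pi,1}-v_{\pi,-1})/2$. By symmetry of $\mathcal Q$ and of the signs,
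$$B_F(w)\le\max_sb_s\le\Gamma(v),\qquad S_F(w)\le E\max_sZ(v_s)\le\Gamma(v).$$
Hence $\inf_v\Gamma(v)\ge K_F/2$.

The number $\Gamma(v)$ is the maximum of
$$\sum_s\big[T_s(\vartheta_s)-\langle v_s,Q_{\vartheta_s}\rangle+E\{q_sZ(v_s)\}\big]\tag{3}$$
over nonnegative functions $q_s$ of $(W_i,\epsilon_i)_{i\le n}$ that sum to one, and points $\vartheta_s\in(Eq_s)\mathcal C$. These pairs $(q,\vartheta)$ form a closed bounded convex subset of a Hilbert space, which is weakly compact. By (c), one pair makes (3) at least $K_F/2$ for every $v$. The part of (3) that is linear in $v$ must then vanish.

Draw $s$ with conditional probabilities $q_s$. Put $\lambda_s=Eq_s$ and, when $\lambda_s>0$, put $\theta_s=\vartheta_s/\lambda_s$ and $Q_s=Q_{\theta_s}$. We have shown that
$$ET_s(\theta_s)\ge K_F/2,\qquad \langle f,Q_s\rangle=E\{Z(f)\mid s\}\quad\text{for all bounded }f.$$
Since $\cosh u\le1+3u^2/5$ on $[-1,1]$, Jensen's inequality gives, for $|f|\le1$,
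$$E\exp\langle f,Q_s\rangle\le E\exp Z(f)\le\exp(3\|f\|^2/5).$$
For a fixed value of $s$, the choice $f=Q_s$ gives
$$\exp\|Q_s\|^2\le E\{\exp Z(Q_s)\mid s\}\le\lambda_s^{-1}\exp(3\|Q_s\|^2/5).$$
Therefore $E\|Q_s\|^2\le\frac52\sum_s\lambda_s\log(1/\lambda_s)\le\frac52\log(2|F|)$.

Finally, replace each $\theta_s$ by a sufficiently close point arising from $\mathcal Q$. The constants $1/100$ and $3$ and the strict inequality $K_F/2>t$ absorb the approximation, while $\|Q\|^2\le n$ always holds. ∎

The next lemma is a form of the information bound on selection bias of Russo & Zou (2016).

**Lemma 2**—*If $Q$ is diffuse and $U$ is any random variable, then $\bar Q=E(Q\mid U)$ is a diffuse element of $\mathcal Q$, and*
$$E\|\bar Q\|^2\le\tfrac52\{I(Q;U)+\tfrac1{100}\}.$$

*Proof.* The first statement follows from convexity and Jensen's inequality. Fix a value of $U$, and apply (b) to the conditional and marginal distributions of $Q$ and the function $\langle\bar Q,\cdot\rangle$. Since $|\bar Q|\le1$,
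$$\|\bar Q\|^2\le\mathrm{KL}\{\mathcal L(Q\mid U),\mathcal L(Q)\}+\tfrac35\|\bar Q\|^2+\tfrac1{100}.$$
Rearrange and average over $U$. ∎

### A·2. Proof of Theorem 1

By (a), the error of $\hat V_w$ is at most $B(w)+2S(w)$. In the worst case it is at least $B(w)$, by Jensen's inequality, and at least $S(w)$, by taking the distribution $P_0$. A rule that approximately maximizes the estimated contrasts has regret at most twice their uniform error, plus the optimization tolerance. This proves everything but the lower bounds on $R$ and $R^\circ$.

We treat these together. Let $(\Phi,r)$ be either
$$\Phi(Q)=\sup_\pi|V_Q(\pi)|,\quad r=R,\qquad\text{or}\qquad \Phi(Q)=\sup_\pi V_Q(\pi)-\inf_\pi V_Q(\pi),\quad r=R^\circ .$$
In both cases $\Phi$ is a seminorm. We claim that, for any random $Q$, with $\mathcal D\sim P_Q$ and $\bar Q=E(Q\mid\mathcal D)$,
$$E\Phi(Q)-E\Phi(\bar Q)\le2r.\tag{4}$$

In the first case, Jensen's inequality gives $E\sup_\pi|\hat V-V_{\bar Q}|\le E\sup_\pi|\hat V-V_Q|$ for every estimator. Thus $E\Phi(Q-\bar Q)\le2R$, which implies (4).

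In the second case, every learned rule satisfies $EV_Q(\hat\pi)=EV_{\bar Q}(\hat\pi)\le E\sup_\pi V_{\bar Q}(\pi)$. Thus $E\sup_\pi V_Q(\pi)-E\sup_\pi V_{\bar Q}(\pi)\le R^\circ$. Reversing the signs of the outcomes gives the same inequality for $-Q$ and $-\bar Q$, and the sum of the two is (4).

Apply (4) to the uniform distribution on $\{Q,-Q\}$, where $Q$ is fixed and $\|Q\|\le1/3$. The posterior mean is $uQ$ for a scalar $u$, and $E|u|$ is the total variation distance between $P_Q$ and $P_{-Q}$. By (2) and Pinsker's inequality, $E|u|\le2^{1/2}\|Q\|<1/2$. Hence $\Phi(Q)\le4r$, and rescaling gives
$$\Phi(Q)\le4r\max(1,3\|Q\|)\qquad(Q\in\mathcal Q).\tag{5}$$

Let $Q^{(0)}$ be given by Lemma 1, so that $E\Phi(Q^{(0)})>t$, and put $J=\lceil\log d\rceil\le\Lambda$. Given $Q^{(j)}$, generate a new sample $\mathcal D_j\sim P_{Q^{(j)}/3}$ and set
$$Q^{(j+1)}=E(Q^{(j)}\mid\mathcal D_j).$$
Thus the distribution of one posterior mean is the next prior. By Lemma 2 and (2), every $Q^{(j)}$ is diffuse and
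$$E\|Q^{(j+1)}\|^2\le\tfrac5{18}E\|Q^{(j)}\|^2+\tfrac1{40}.$$
Since $5/18+1/40<e^{-1}$, induction gives $E\|Q^{(j)}\|^2\le e^{J-j}$ for $0\le j\le J$. By (5), $E\Phi(Q^{(J)})\le16r$.

On the other hand, (4) applied to $Q^{(j)}/3$ gives $E\Phi(Q^{(j)})-E\Phi(Q^{(j+1)})\le6r$. Summing over $j$,
$$t<(6J+16)r\le22\Lambda r .$$
Let $t$ increase to $K/8$ or $K^\circ/8$, as appropriate. ∎

### A·3. Proof of Theorem 2

Write $\Phi(Q)=\sup_\pi|V_Q(\pi)|$. Suppose that $Q$ is finitely supported and diffuse, with $E\|Q\|^2\le2^l$ for some $l\ge4$. Put $N=\max(1,\lceil2^{-l/2}\|Q\|\rceil)$. Then $EN\le2$, so comparison with the geometric distribution shows that the entropy of $N$ is at most $2\log2$.

Take $\delta>\omega(2^{l/2})$ and a corresponding partition. Let $U$ record $N$ and the cell containing $Q/N$. Then $\bar Q=E(Q\mid U)$ is finitely supported and diffuse, and $\Phi(Q-\bar Q)\le N\delta$. Together with Lemma 2 this gives
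$$E\Phi(Q)\le E\Phi(\bar Q)+2\delta,\qquad E\|\bar Q\|^2\le\tfrac52\big(2^l/10+2\log2+\tfrac1{100}\big)\le2^{l-1}.$$

Start from Lemma 1 and apply this step for $l=\lceil\log_2d\rceil,\ldots,4$, omitting it if $d\le8$. The final element has $E\|Q\|^2\le8$. Since $\Phi(Q)\le\max(1,\|Q\|)\,\omega(1)/2$ on $\mathcal Q$, it satisfies $E\Phi(Q)\le2\omega(1)$. Hence $K/8\le2\sum_l\omega(2^{l/2})$.

For the first inequality, let $0<\delta<\omega(r)$. The set $\{Q\in\mathcal Q:\|Q\|\le r\}$ contains $M>\exp(r^2/10)$ points at mutual $\Phi$-distance greater than $\delta/2$. Otherwise the balls around a maximal separated set would yield a partition contradicting $\delta<\omega(r)$.

Multiply these points by $\eta=1/10$. By (2), each resulting distribution has divergence at most $(\log M)/10$ from $P_0$. Fano's inequality if $M\ge3$, or Pinsker's inequality if $M=2$, bounds the probability of misidentifying the point below by an absolute constant. Therefore $R\ge c\delta$. ∎

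### A·4. Proof of Theorem 3

*Construction.* Put $G=2^{25}$ and $m_l=LG^l$ $(l=1,\ldots,L)$, where $L$ is the largest integer with $3\sum_l2^lm_l\le n$. Thus $L$ has order $\log n$.

The covariate values are the pairs $(l,i)$ with $i\le m_l$, and $\nu$ gives $(l,i)$ mass $1/(Lm_l)$. The treatments used at $(l,i)$ are the strings $a\in\{0,1\}^l$. Each triple $(l,i,a)$ is observed three times, and any remaining observations are placed at one additional point. Let $\mathcal Q$ consist of the functions that vanish off these triples and satisfy
$$|Q|\le1,\qquad m_l^{-1}\sum_{i,a}Q(l,i,a)^2\le1\quad(l=1,\ldots,L).\tag{6}$$

Rules are indexed by $z=(z_1,\ldots,z_L)$ with $z_l\in\{0,1\}^{m_l}$. Call $z^r=(z_1,\ldots,z_r)$ a node of depth $r$; there are at most $2^{2m_r}$ such nodes. For each node $u$ and each $(l,i)$, fix a bit $b_{l,i}(u)$, and define
$$\pi_z(l,i)=\big(b_{l,i}(z^1),\ldots,b_{l,i}(z^{l-1}),z_{l,i}\big).$$
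For $u=z^r$ and $l=r+k$ with $k\ge1$, let $F_l(u)$ be the set of pairs $(i,a)$ such that $a$ agrees with $\pi_z(l,i)$ in its first $r$ bits. This set depends only on $u$ and $l$, and has $2^km_l$ elements.

The bits can be chosen so that
$$|F_l(u)\cap F_l(u')|\le2^{1-10k}m_l\tag{7}$$
whenever $u$ and $u'$ have depth $r>11k$ and have different ancestors at depth $r-11k$. To see this, draw the bits independently and uniformly. Independently for each $i$, the two initial strings agree with probability at most $2^{-11k}$. By Hoeffding's inequality, (7) fails with probability at most $\exp(-2^{1-22k}m_l)\le\exp(-16m_r)$. The sum of these bounds over $r,l,u,u'$ is less than one.

*Lower bound on $K$ and $K^\circ$.* Choose $z$ from the signs $\epsilon$, one level at a time. Given $z^{l-1}$, the two candidates for $\pi_z(l,i)$ differ in their last bit. Select the one whose three signs have the larger sum, breaking ties at random.

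Each $z_l$ is uniform and independent of the signs and choices at earlier levels. Given $z$, a sign therefore has mean $E|\epsilon_1+\cdots+\epsilon_6|/6=5/16$ at a selected candidate, mean $-5/16$ at a rejected candidate, and mean zero elsewhere. These means define $Q_z\in\mathcal Q$. For any weights,
$$5/16=EV_{Q_z}(\pi_z)\le B(w)+E\langle w_{\pi_z},Q_z\rangle=B(w)+EZ(w_{\pi_z})\le B(w)+S(w).$$
Since $EQ_z=0$, we have $EV_{Q_z}(\pi_0)=0$, and the same bound holds for contrasts.

*A nonlinear estimator.* Put $e_l(u)=m_l^{-1}\sum_{F_l(u)}Q(l,i,a)^2$. Estimate it by $\hat e_l(u)$, replacing each square by the product of the first two replicate outcomes. By Hoeffding's inequality,
$$\mathrm{pr}\{|\hat e_l(u)-e_l(u)|>4^{-k}/3\}\le2\exp(-32^{-k}m_l/18)\le2\exp(-16m_r).$$
The event $\mathcal E$ that none of these deviations occurs has probability at least $1-1/L$.

Flag $(u,l)$ if $r>11k$ and $\hat e_l(u)\ge(2/3)4^{-k}$. For each flag, mark the ancestor of $u$ at depth $r-11k=l-12k$, together with all its ancestors.

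Work on $\mathcal E$, where a flagged pair has $e_l(u)\ge4^{-k}/3$. Fix $r$ and $l$, and suppose that $M=6\cdot4^k$ flagged nodes had distinct ancestors at depth $l-12k$. By (7) and Bonferroni's inequality, the sum of $Q^2/m_l$ over the union of their sets $F_l(u)$ would be at least
$$M4^{-k}/3-M^22^{-10k}=2-36\cdot64^{-k}>1,$$
contrary to (6). Hence at most $6L^34^L$ nodes of positive depth are marked.

Write $V_Q(\pi_z)=L^{-1}\sum_lv(z^l)$, where $v(z^l)=m_l^{-1}\sum_iQ\{l,i,\pi_z(l,i)\}$. Let $\hat v(z^l)$ be the corresponding average of third replicates, and define
$$\hat V(\pi_z)=L^{-1}\sum_{l:\,z^l\text{ marked}}\hat v(z^l).$$
The marks and $\mathcal E$ are independent of the third replicates. On $\mathcal E$, Hoeffding's inequality therefore bounds the conditional expectation of the largest $|\hat v-v|$ among marked nodes of depth $l$ by $C(L/m_l)^{1/2}=CG^{-l/2}$. These bounds have a bounded sum.

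It remains to bound the omitted terms on $\mathcal E$. Let $l_*$ be the largest marked depth along $z$, or zero if there is none. For $l>l_*$ put $k=\lfloor(l-l_*-1)/12\rfloor$. If $k\ge1$, then $(z^{l-k},l)$ is not flagged, because $l-12k>l_*$. Thus $e_l(z^{l-k})\le4^{-k}$, and the Cauchy–Schwarz inequality gives $|v(z^l)|\le2^{-k}$. This bound also holds for $k=0$, so the omitted terms total at most $24$.

Off $\mathcal E$ the error is at most two. Hence $R\le C/L$, and $R^\circ\le2R$ completes the proof. ∎

### A·5. Proof of Corollary 1

For the lower bounds, fix $x_1,\ldots,x_n$ and let $\nu$ be their empirical distribution. An independent sample of size $n$ from this population satisfies (2), with the norm of the design that fixes $X_i=x_i$. Apply Lemma 1 to that design, and run the argument of § A·2 with the population samples. This gives both lower bounds.

For the upper bounds, condition on the covariates. By Theorem 1, the values under the empirical distribution can be estimated with error arbitrarily close to $2\bar K$. By (a), it then suffices to show that, for all $x_1,\ldots,x_n$ and $Q$,
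$$E\sup_\pi\Big|n^{-1}\sum_i\epsilon_iQ\{x_i,\pi(x_i)\}\Big|\le\bar K.\tag{8}$$

Let $\bar\epsilon(x)$ be the average of the signs with $x_i=x$, or zero if there are none, and put $Q'=\bar\epsilon Q\in\mathcal Q$. The average in (8) is the value of $\pi$ under $Q'$ and the empirical distribution, so it is within $B(w)$ of
$$\langle w_\pi,Q'\rangle=E\Big\{\sum_i\epsilon_iw_{\pi,i}(W_i)Q(W_i)\ \Big|\ \bar\epsilon\Big\}.$$
By Jensen's inequality and (a), the left side of (8) is at most $B(w)+S(w)$ for every $w$. This proves (8), and hence $\bar R\le4\bar K$. The same argument estimates the contrasts with error arbitrarily close to $4\bar K^\circ$, giving $\bar R^\circ\le8\bar K^\circ$. ∎

### A·6. Proof of Proposition 1

We have $R^\circ\le2R\le4K$ and $R^\circ\le4K^\circ\le8K$. It therefore suffices to prove that $K\le C\rho$ and $R^\circ\ge c\rho$. Put $D=k\log(pn)$.

*Upper bound.* Round cut-points and doses to a grid on $[0,1]$ of mesh $n^{-\lceil2/\min(\beta,1)\rceil}$. This changes the value of a tree by at most $C/n\le C\rho$, and leaves at most $\exp(CD)$ trees. Each tree receives the weights of its rounded version, which we now define.

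Put $\tau=\min\{1,\gamma\beta/(\beta+1)\}$ and $H=k^{-1}y^{1/(2\beta+1+\gamma+\tau)}$. Direct calculation gives
$$H^\beta(kH)^\tau=\rho,\qquad nH^{\beta+1+\gamma}=D/\rho .$$
For a rounded tree $\pi$ and covariate $x$, let
$$r=|\pi(x)-x_1|,\qquad h=H\{H/\max(r,H)\}^{\gamma/(\beta+1)}.$$
Then $h^{\beta+1}\max(r,h)^\gamma=H^{\beta+1+\gamma}$. The tree uses at most $k$ doses, so $\mathrm{pr}(r\le u)\le2ku$. Since $\gamma\beta/(\beta+1)\ne1$,
$$Eh^\beta\le2kH^\beta\int_0^{1/(2k)}\min\{1,(H/u)^{\gamma\beta/(\beta+1)}\}\,du\le C\rho .$$

Take an interval of length $h$ in $[0,1]$ containing $\pi(x)$. Let $I$ be this interval if $r\ge2h$, and otherwise whichever of its outer thirds is farther from $x_1$. Then $|a-x_1|\ge\max(r,h)/12$ on $I$.

Let $\kappa_x$ vanish off $I$, and on $I$ be the polynomial of degree less than $\beta$ such that $\int\kappa_x(a)P(a)\,da=P\{\pi(x)\}$ for all polynomials $P$ of degree less than $\beta$. Rescaling shows that $|\kappa_x|\le C/h$. Set $w_{\pi,i}(x,a)=\kappa_x(a)/\{np(a\mid x)\}$.

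By Taylor's theorem the bias is at most $CEh^\beta\le C\rho$. Also,
$$|w_{\pi,i}|\le\frac{Ch^\beta}{nH^{\beta+1+\gamma}}\le\frac{C\rho}{D},\qquad \sum_iEw_{\pi,i}^2\le\frac{CEh^\beta}{nH^{\beta+1+\gamma}}\le\frac{C\rho^2}{D}.$$
Bernstein's inequality and a union bound over the rounded trees give $S(w)\le C\rho$.

*Lower bound.* Divide $[0,1]$ into $k'=\lfloor k/2\rfloor$ equal intervals, and place $\lfloor1/(k'h)\rfloor$ disjoint open cells of length $h$ in each. For a cell $b$, let $g_b$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, supported in $b$ and equal to one on its middle third. We make two choices of $h$ and of a set $J_b$:

(i) $h=k^{-1}y^{1/(2\beta+1)}$, and $J_b$ is the interior of the interval containing $b$;

(ii) $h=k^{-1}y^{1/(2\beta+2+\gamma)}$, and $J_b=b$.

Let $\ell$ be the common length of the $J_b$. Independently for each interval, draw a cell $b$ in it and an index $j\in\{2,\ldots,p\}$ uniformly. Because $y\le n^{-\delta}$, the number $M$ of possible pairs in an interval satisfies $\log M\ge c\log(pn)$. Define
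$$Q(x,a)=\eta h^\beta\sum_{\text{drawn }(b,j)}g_b(a)\,1(x_1\in J_b)\,\mathrm{sgn}(x_j-1/2).$$
For a small constant $\eta$ we have $Q\in\mathcal Q$. Further, $\|Q\|^2\le C\eta^2nh^{2\beta+1}k^{-\gamma}$ in case (i), and $\|Q\|^2\le C\eta^2nkh^{2\beta+2+\gamma}$ in case (ii). Both bounds equal $C\eta^2D$.

Write $V_Q(\pi)=\eta h^\beta\ell\sum_{\text{drawn}}v_{b,j}(\pi)$, where
$$v_{b,j}(\pi)=E[g_b\{\pi(X)\}\,\mathrm{sgn}(X_j-1/2)\mid X_1\in J_b].$$
A tree with $2k'$ leaves makes every drawn term equal to $1/2$. It separates the intervals, splits each at $x_j=1/2$, and assigns a dose in the middle third of $b$ above the split and dose zero below it.

For any tree, $v_{b,j}=0$ unless one of its doses lies in $b$, and Bessel's inequality gives $\sum_jv_{b,j}^2\le1$. Hence at most $16k$ pairs have $v_{b,j}\ge1/4$. Let $N(\pi)$ be the number of these that are drawn. By independence, $EM^{N(\pi)}\le e^{16k}$ for each fixed $\pi$.

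Applying (b) to the posterior and prior distributions, and then (2), gives
$$EN(\hat\pi)\le(C\eta^2D+16k)/\log M\le k'/8$$
for any learned tree, provided that $\eta$ is small and $n$ is large. The drawn terms of $\hat\pi$ sum to at most $k'/4+N(\hat\pi)$, so its expected regret is at least $\eta h^\beta\ell k'/8$. This has order $k^{-\beta}y^{\beta/(2\beta+1)}$ in case (i) and $k^{-\beta}y^{(\beta+1)/(2\beta+2+\gamma)}$ in case (ii). The larger of these is $\rho$. ∎
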